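# Homogeneity without Separation in Large Panel Data: Minimax Risk and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity assumes that the many coefficients of a panel take only a few distinct values. This paper determines how much that assumption is worth when the values need not be separated. We study an interactive effects model with $N$ units, $T$ periods and $p$ covariates, in which blocks of $d$ coefficients take at most $K$ values. The factors are strong, the idiosyncratic covariate blocks are i.i.d. with four moments, the errors have a common finite variance, $p=o(T)$ and $T=o(Np)$. Under truncated quadratic loss, the asymptotic minimax risk is $1-J_{K,d}/d$ times that of unit-wise least squares, where $J_{K,d}$ is the smallest Fisher information of a mixture of $K$ translates of the standard normal law on $\mathbb R^d$. Our main result is that, for fixed $d$ and $K\to\infty$, $J_{K,d}$ has exact order $K^{-2/d}\log K$. Its leading constant is bounded above through the densest lattice sphere packing, and below through the Cohn–Elkies linear program. The bounds coincide for $d=1,8,24$; in particular $J_{K,1}\sim2\log K/K^2$. In these three dimensions, every asymptotically least favorable distribution of the coefficients converges locally to a lattice: the integers, $E_8$ and the Leech lattice, respectively.

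**Keywords:** interactive effects, latent groups, minimax risk, Fisher information, sphere packing

## 1. Introduction

A large panel lets every unit have its own response to the covariates, at the price of very many parameters. Xiao, Ke and Li (2021) studied this trade-off in the interactive effects model

$$
\begin{cases}y_{it}=\alpha_i+\mathbf X_{it}^{\mathrm T}\beta_i+\mathbf f_t^{\mathrm T}\lambda_i+\varepsilon_{it},\\ \mathbf X_{it}=\mathbf B_i\mathbf f_t+\mathbf u_{it},\end{cases}\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}
$$

Here $\beta_i\in\mathbb R^p$ is the parameter of interest, $\mathbf f_t\in\mathbb R^q$ is latent, and the errors may have heavy tails. To reduce the dimension, they assumed that the $Np$ entries of the $\beta_i$ take a small number of values.

We use a formulation that contains theirs. Let $p=md$, and split $\beta_i$ into blocks $\beta_{i1},\dots,\beta_{im}\in\mathbb R^d$. The homogeneity class is

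$$
\mathcal H_K=\{\beta:\ \text{the }Nm\text{ blocks }\beta_{ij}\text{ take at most }K\text{ distinct values}\}. \tag{2}
$$

The case $d=1$ is the entrywise structure of Ke et al. (2016) and Xiao et al. (2021); see also Ke et al. (2015). The case $d=p$ is the latent group structure of Su et al. (2016) and Su and Ju (2018).

The guarantees in these papers assume that the groups are far enough apart to be recovered. Dzemski and Okui (2021) allow some misclassification, and Akgun and Okui (2025) develop inference that remains valid without separation. We ask a more basic question: how much accuracy does (2) itself provide, and which coefficient arrays make it least useful? For sparsity, which Xiao et al. (2021) present as a special case of homogeneity, such questions were answered by Donoho et al. (1992).

### 1.1 Our Contributions

First, we reduce the panel problem to an extremal problem. Under Conditions 1 and 2 below, which require strong factors, i.i.d. idiosyncratic covariate blocks, a common error variance, $p=o(T)$ and $T=o(Np)$, the largest fraction of the least squares risk that can be saved uniformly over $\mathcal H_K$ is $J_{K,d}/d$. An explicit estimator comes arbitrarily close to this saving without forming any groups.

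Second, we solve the extremal problem for fixed $d$ and large $K$. We find the order $K^{-2/d}\log K$ in every dimension, the constant within a factor of four in every dimension, and the exact constant for $d=1,8,24$. For entrywise homogeneity, the guaranteed saving is therefore only $(2+o(1))\log K/K^2$.

Third, for $d=1,8,24$ we identify the local form of all asymptotically least favorable distributions. No regularity is imposed on the locations or sizes of the groups, yet the extremal ones must crystallize.

The last two results are the main contribution. The closest earlier work is Barletta and Dytso (2026), who obtain Fisher information lower bounds of order $K^{-2}\log K$ on the line and $K^{-2/d}$ in dimension $d$. To our knowledge, the logarithmic factor for $d\ge2$, the sharp constants and the crystallization are new. Throughout, the limit in $(N,T)$ is taken before the limit in $K$.

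### 1.2 Organization of the Paper

Section 2 gives the estimator and the minimax risk. Section 3 studies the size of the gain and the least favorable structures. All proofs are in the Appendices.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, and $\|\cdot\|$ for the operator norm. The open ball of radius $R$ about $0$ in $\mathbb R^d$ is $\mathbb B_R$, and $\omega_d=|\mathbb B_1|$. The first Dirichlet eigenvalue of $\mathbb B_1$ is $j_d^2$, so $j_d$ is the first positive zero of the Bessel function of order $d/2-1$. The Fourier transform is $\hat\psi(\xi)=\int\psi(x)e^{-2\pi ix\cdot\xi}dx$.

Let $\phi_h$ be the $N(0,h^2\mathbf I_d)$ density and $\phi=\phi_1$. For a distribution $P$ on $\mathbb R^d$, put

$$
g_P=P*\phi,\qquad J(P)=\int\frac{|\nabla g_P|^2}{g_P},\qquad J_{K,d}=\inf\{J(P):P\text{ has at most }K\text{ support points}\}.
$$

The letters $c,C$ denote positive constants that may change from line to line.

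## 2. Minimax Panel Data Analysis

### 2.1 An Initial Estimator with Latent Factors

The integers $K,d,q$ are fixed and $q$ is known. Split $\mathbf u_{it}$ into blocks $\mathbf u_{itj}\in\mathbb R^d$ as in (2).

**Condition 1**

*(a) The blocks $\mathbf u_{itj}$ are i.i.d. from a fixed law with mean zero, positive definite covariance $\mathbf\Sigma$ and finite fourth moment. They are independent of the factors and errors.*

*(b) For some $\sigma>0$, the vectors $\mathbf v_{it}=(1,\mathbf f_t^{\mathrm T},\varepsilon_{it}/\sigma)^{\mathrm T}$ satisfy, for every $\eta>0$,*

$$
\max_i\mathbb P\Big(\Big\|\frac1T\sum_t\mathbf v_{it}\mathbf v_{it}^{\mathrm T}-\mathbf I\Big\|+\max_t\frac{|\varepsilon_{it}|}{\sqrt T}>\eta\Big)\to0 .
$$

Part (b) holds if each sequence $(\mathbf f_t,\varepsilon_{it}/\sigma)_t$ has the same stationary ergodic law, with mean zero and identity covariance. Thus the errors need only two moments. They may be serially dependent, and arbitrarily dependent across units.

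**Condition 2**

*(a) The loadings are nonrandom, with $|\lambda_i|\le C$, $\|\mathbf B_i\|^2\le Cp$ and $\lambda_{\min}\{(Np)^{-1}\sum_i\mathbf B_i^{\mathrm T}\mathbf B_i\}\ge c$.*

*(b) As $T\to\infty$, we have $p/T\to0$ and $T/(Np)\to0$.*

The dimension $p$ may be fixed or may diverge. Let $\mathbf X_i\in\mathbb R^{T\times p}$ and $\mathbf y_i\in\mathbb R^T$ collect the data of unit $i$.

**Step 1: Remove the factors.** Let $\widehat{\mathbf M}$ project onto the orthogonal complement of the constant vector and the $q$ leading eigenvectors of $\sum_i\mathbf X_i\mathbf X_i^{\mathrm T}$.

**Step 2: Estimate unit by unit.** Put $\widetilde\beta_i=(\mathbf X_i^{\mathrm T}\widehat{\mathbf M}\mathbf X_i)^{-1}\mathbf X_i^{\mathrm T}\widehat{\mathbf M}\mathbf y_i$. Let $\widehat{\mathbf\Sigma}$ be the first diagonal block of $\mathbf X_1^{\mathrm T}\widehat{\mathbf M}\mathbf X_1/T$, and let $\widehat\sigma^2=|\widehat{\mathbf M}(\mathbf y_1-\mathbf X_1\widetilde\beta_1)|^2/T$. Any other uniformly consistent estimators of $\mathbf\Sigma$ and $\sigma^2$ would do. Here and below, an estimator is set to zero when a required inverse does not exist.

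**Lemma 1** *Assume Conditions 1 and 2. Then $\widehat{\mathbf\Sigma}\to\mathbf\Sigma$ and $\widehat\sigma\to\sigma$ in probability. On an extended probability space there are i.i.d. $N(0,\mathbf I_d)$ vectors $\zeta_{ij}$ such that*

$$
\sqrt T\,\sigma^{-1}\mathbf\Sigma^{1/2}(\widetilde\beta_{ij}-\beta_{ij})=\zeta_{ij}+\delta_{ij},\qquad p^{-1}\sum_j|\delta_{ij}|^2\to0\ \text{ in probability}.
$$

*The convergences are uniform in $i$ and $\beta$.*

### 2.2 Estimate the Coefficients without Grouping

**Step 3: Pool the units.** Fix $h\in(0,1)$. Put $z_{ij}=\sqrt T\,\widehat\sigma^{-1}\widehat{\mathbf\Sigma}^{1/2}\widetilde\beta_{ij}$ and $\widehat g(x)=(Nm)^{-1}\sum_{i,j}\phi_h(x-z_{ij})$. Define

$$
\widehat\beta_{ij}=\widetilde\beta_{ij}+\frac{\widehat\sigma}{\sqrt T}\,\widehat{\mathbf\Sigma}^{-1/2}\,\frac{\nabla\widehat g(z_{ij})}{\widehat g(z_{ij})+\sqrt h}. \tag{3}
$$

We measure an estimator $\check\beta$ by

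$$
\mathcal R_\tau(\check\beta,\beta)=\frac1N\sum_{i=1}^N\mathbb E\min(L_i,\tau),\qquad L_i=\frac{T}{p\sigma^2}\sum_{j=1}^m|\mathbf\Sigma^{1/2}(\check\beta_{ij}-\beta_{ij})|^2 .
$$

Truncation is needed because $\beta$ is unbounded and a design may be singular with positive probability. By Lemma 1, the risk of $\widetilde\beta$ tends to one as $T\to\infty$ and then $\tau\to\infty$.

Let $P_\beta$ be the empirical distribution of the standardized blocks $\theta_{ij}=\sqrt T\sigma^{-1}\mathbf\Sigma^{1/2}\beta_{ij}$.

**Theorem 1** *Assume Conditions 1 and 2.*

*(a) There is a function $e(h)$, depending only on $K$ and $d$, with $e(h)\to0$ as $h\to0$, such that for every $\tau<\infty$,*

$$
\limsup_{T\to\infty}\ \sup_{\beta\in\mathcal H_K}\Big\{\mathcal R_\tau(\widehat\beta,\beta)-1+\frac{J(P_\beta)}d\Big\}\le e(h).
$$

*(b) Suppose also that the errors are i.i.d. $N(0,\sigma^2)$ and independent of the factors. Then*

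$$
\lim_{\tau\to\infty}\ \liminf_{T\to\infty}\ \inf_{\check\beta}\ \sup_{\beta\in\mathcal H_K}\mathcal R_\tau(\check\beta,\beta)=1-\frac{J_{K,d}}d .
$$

*The same holds with $\limsup$, and also if $\check\beta$ may use the factors and all nuisance parameters.*

Thus $1-J_{K,d}/d$ can be approached under every error process in Condition 1, and Gaussian errors prevent any improvement. We call it the asymptotic minimax risk.

**Remark 1** *Theorem 1 belongs to the compound decision theory of Robbins (1951). The Bayes risk $d-J(P)$ is the identity of Brown (1971), and (3) is a kernel empirical Bayes rule of the type studied by Zhang (1997) and Brown and Greenshtein (2009). The theorem verifies this reduction in model (1), uniformly over unbounded arrays. We do not treat unit-specific variances or $p$ proportional to $T$.*

## 3. Least Favorable Homogeneity Structures

### 3.1 The Size of the Gain

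Two packing constants enter. The first is $\Delta_d^{\rm lat}$, the largest density of a lattice packing of equal balls in $\mathbb R^d$. The second is the linear programming bound of Cohn and Elkies (2003), which we write in the following form.

**Definition 1** *An even Schwartz function $H\ge0$ on $\mathbb R^d$ is admissible if $H(0)>0$, $\int H=1$, and there is $s<1$ with $\hat H(\xi)\le0$ for all $|\xi|\ge s$. Put*

$$
\rho_d=\sup\{H(0):H\text{ admissible}\},\qquad \Delta_d^{\rm LP}=2^{-d}\omega_d/\rho_d .
$$

By dilation, allowing $s=1$ does not change $\rho_d$. Cohn and Elkies proved that $\Delta_d^{\rm lat}\le\Delta_d^{\rm LP}$. Equality holds for $d=1$, for $d=8$ (Viazovska, 2017) and for $d=24$ (Cohn et al., 2017).

**Theorem 2** *Fix $d\ge1$, and put $C_d(\Delta)=\dfrac{j_d^2}{2\pi^2d}\Big(\dfrac{\omega_d^2}{\Delta}\Big)^{2/d}$. Then*

$$
C_d(\Delta_d^{\rm LP})\le\liminf_{K\to\infty}\frac{K^{2/d}J_{K,d}}{\log K}\le\limsup_{K\to\infty}\frac{K^{2/d}J_{K,d}}{\log K}\le C_d(\Delta_d^{\rm lat}).
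$$

*The two bounds differ by a factor of at most four. They coincide for $d=1,8,24$, where the limits are*

$$
c_1=2,\qquad c_8=\frac{(2/3)^{1/4}j_8^2}{16\pi}\approx0.732,\qquad c_{24}=\frac{j_{24}^2}{48\pi(12!)^{1/12}}\approx0.305 .
$$

**Corollary 1** *In the setting of Theorem 1, the asymptotic minimax risk under entrywise homogeneity is*

$$
1-(2+o(1))\frac{\log K}{K^2},\qquad K\to\infty .
$$

*For every fixed block size $d$, its distance from one has exact order $K^{-2/d}\log K$.*

The corollary combines Theorems 1 and 2. The mechanism behind Theorem 2 is as follows. To have small Fisher information, a mixture must spread over a large region, while its ripples stay no larger than about $K^{-1/d}$. Gaussian noise suppresses ripples to this level above the frequency

$$
b=b_K=\Big(\frac{\log K}{2\pi^2d}\Big)^{1/2},\qquad\text{at which }\ \hat\phi=e^{-2\pi^2b^2}=K^{-1/d}. \tag{4}
$$

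Below that frequency, the atoms themselves must imitate Lebesgue measure. A lattice does this with few atoms exactly when its dual is a dense sphere packing.

**Remark 2** *The Dirichlet eigenvalue also governs the bounded normal mean problem (Levit, 1980; Bickel, 1981). There the support is confined to a given region, whereas here only its cardinality is constrained. Ma et al. (2024) study the related problem of approximation by finite Gaussian mixtures. Linear programming bounds for quadrature go back to Delsarte et al. (1977). Point patterns with a spectral gap, and their relation to duals of dense lattices, are studied under the name "stealthy" by Torquato et al. (2015).*

**Remark 3** *Stam's inequality gives $J_{K,d}\ge dK^{-2/d}$ for all $K$. Theorem 2 improves on this only when $\log K$ is large relative to $d$. It should not be read as a numerical approximation for few groups in a high dimension.*

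### 3.2 The Shape of the Hardest Structure

Call a sequence $P_K=\sum_kw_k\delta_{a_k}$, with at most $K$ atoms, *asymptotically least favorable* if $J(P_K)/J_{K,d}\to1$. To see its local form, draw $X$ from $g_{P_K}$, center at $X$, and magnify by $b$. This gives the random measure

$$
\nu_K=\frac{b^d}{g_{P_K}(X)}\sum_kw_k\,\delta_{b(a_k-X)} . \tag{5}
$$

Let $\Lambda_1=\mathbb Z$, $\Lambda_8=E_8$, and let $\Lambda_{24}$ be the Leech lattice, all with covolume one. Their shortest nonzero vectors have lengths $r_1=1$, $r_8=\sqrt2$ and $r_{24}=2$.

**Theorem 3** *Let $d\in\{1,8,24\}$, and let $P_K$ be asymptotically least favorable. Then $(\nu_K)$ is tight in the vague topology. Every limit in distribution is almost surely of the form*

$$
r_d^{\,d}\sum_{v\in\Lambda_d}\delta_{x_0+r_d\mathbf Ov},
$$

*for a random point $x_0$ and a random orthogonal matrix $\mathbf O$.*

For entrywise homogeneity, the hardest values are therefore locally equally spaced, $\pi\sqrt{2/\log K}$ standard errors apart, with locally equal group sizes. In dimensions 8 and 24, the hardest group centers locally form the optimal sphere packing.

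## Appendix A. Proof of Section 2

### A.1 Proof of Lemma 1

All stochastic orders are uniform in $i$. Write $\mathbf X_i=\mathbf F\mathbf B_i^{\mathrm T}+\mathbf U_i$ and $n=Np$. Let $\mathbf M$ project onto the orthogonal complement of the constant vector and the columns of $\mathbf F$.

*The factor space.* With $\mathbf\Sigma_B=n^{-1}\sum_i\mathbf B_i^{\mathrm T}\mathbf B_i$, decompose

$$
n^{-1}\sum_i\mathbf X_i\mathbf X_i^{\mathrm T}=\mathbf F\mathbf\Sigma_B\mathbf F^{\mathrm T}+d^{-1}\operatorname{tr}(\mathbf\Sigma)\mathbf I_T+\mathbf E .
$$

Independence and the fourth moment give

$$
\mathbb E\Big\|\sum_i\mathbf U_i\mathbf B_i\Big\|_{\rm F}^2\le CTn,\qquad \mathbb E\Big\|n^{-1}\sum_i\mathbf U_i\mathbf U_i^{\mathrm T}-d^{-1}\operatorname{tr}(\mathbf\Sigma)\mathbf I_T\Big\|_{\rm F}^2\le CT^2/n .
$$

Since $\|\mathbf F\|=O_P(\sqrt T)$, we get $\|\mathbf E\|=O_P(T/\sqrt n)$. With probability tending to one, $\mathbf F\mathbf\Sigma_B\mathbf F^{\mathrm T}$ has $q$ eigenvalues above $cT$, and the columns of $\mathbf F$ are nearly orthogonal to the constant vector. The Davis–Kahan theorem yields

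$$
\|\widehat{\mathbf M}-\mathbf M\|=O_P(n^{-1/2}). \tag{6}
$$

For the rest of the proof, change coordinates so that $\mathbf\Sigma=\mathbf I_d$ and $\sigma=1$.

*The Gram matrix.* Truncate each block at a fixed level and center both parts, so that $\mathbf U_i=\mathbf U'+\mathbf U''$. The rows of $\mathbf U'$ are independent and uniformly sub-Gaussian. Since $p/T\to0$, the matrix $\mathbf U'^{\mathrm T}\mathbf U'/T$ differs from its mean by $o_P(1)$ in norm (Vershynin, 2018, Section 4.7).

The matrix $\mathbf U''$ consists of $d$ matrices of size $T\times m$ with i.i.d. centered entries. Let $u''$ denote one of its blocks. The inequality of Latała (2005) bounds the expected norm of each of these matrices by

$$
C\{(\sqrt T+\sqrt m)(\mathbb E|u''|^2)^{1/2}+(Tm\,\mathbb E|u''|^4)^{1/4}\}.
$$

Letting the truncation level grow shows that $\|\mathbf U_i^{\mathrm T}\mathbf U_i/T-\mathbf I\|=o_P(1)$.

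*The expansion.* Put $\mathbf A=\widehat{\mathbf M}\mathbf X_i/\sqrt T$ and $\mathbf e=\widehat{\mathbf M}(\mathbf F\lambda_i+\varepsilon_i)$. Then $\sqrt T(\widetilde\beta_i-\beta_i)=(\mathbf A^{\mathrm T}\mathbf A)^{-1}\mathbf A^{\mathrm T}\mathbf e$. By (6),

$$
\|\mathbf A-\mathbf M\mathbf U_i/\sqrt T\|=O_P(N^{-1/2}),\qquad|\mathbf e-\mathbf M\varepsilon_i|=O_P(\sqrt{T/n})=o_P(1).
$$

We have $\mathbb E\|(\mathbf I-\mathbf M)\mathbf U_i\|_{\rm F}^2\le(q+1)p$, so $\|\mathbf A^{\mathrm T}\mathbf A-\mathbf I\|=o_P(1)$. Given the factors and errors, the vector $\mathbf U_i^{\mathrm T}(\mathbf I-\mathbf M)\varepsilon_i/\sqrt T$ has second moment $p|(\mathbf I-\mathbf M)\varepsilon_i|^2/T=o_P(p)$. Finally, $\sqrt{T/N}=o(\sqrt p)$. Therefore

$$
\big|\sqrt T(\widetilde\beta_i-\beta_i)-\mathbf U_i^{\mathrm T}\varepsilon_i/\sqrt T\big|=o_P(\sqrt p).
$$

The same bounds give the consistency of $\widehat{\mathbf\Sigma}$, and $\widehat\sigma^2=\{|\mathbf e|^2-O_P(p)\}/T\to1$.

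*The coupling.* Given the factors and errors, the vectors $T^{-1/2}\sum_t\mathbf u_{itj}\varepsilon_{it}$ are independent over $(i,j)$. By Condition 1(b), outside an event of probability $o(1)$ we have $|\varepsilon_i|^2/T=1+o(1)$ and $\max_t|\varepsilon_{it}|=o(\sqrt T)$. Lindeberg's theorem and convergence of second moments then give convergence to $N(0,\mathbf I_d)$ in the quadratic Wasserstein distance. Couple each vector optimally to a standard normal vector $\zeta_{ij}$, conditionally independently over $(i,j)$. The $\zeta_{ij}$ are i.i.d., and Markov's inequality finishes the proof. ■

### A.2 Proof of Theorem 1

*Part (a).* Fix $h$, and write

$$
g=g_{P_\beta},\qquad g_h=g*\phi_h,\qquad s=\frac{\nabla g_h}{g_h+\sqrt h},\qquad Y_{ij}=\theta_{ij}+\zeta_{ij}.
$$

Let $\widehat\theta_{ij}=\sqrt T\sigma^{-1}\mathbf\Sigma^{1/2}\widehat\beta_{ij}$. We first show that, uniformly in $i$ and $\beta$,

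$$
p^{-1}\sum_j|\widehat\theta_{ij}-Y_{ij}-s(Y_{ij})|^2=o_P(1). \tag{7}
$$

We have $z_{ij}=\mathbf Q(Y_{ij}+\delta_{ij})$, where $\mathbf Q=\sigma\widehat\sigma^{-1}\widehat{\mathbf\Sigma}^{1/2}\mathbf\Sigma^{-1/2}\to\mathbf I$ in probability. The correction in (3) depends only on differences of the $z_{ij}$. Moreover, $\phi_h(\mathbf Qx)\to\phi_h(x)$ uniformly in $x$, and likewise for the gradient. We may therefore replace $\mathbf Q$ by $\mathbf I$.

The functions $\phi_h$ and $\nabla\phi_h$ are bounded and Lipschitz. By Lemma 1, deleting the $\delta_{ij}$ changes $\widehat g$ and $\nabla\widehat g$ by $o_P(1)$ uniformly. It also changes the evaluation points of unit $i$ by $o_P(1)$ in mean square.

After these replacements, condition on $\zeta_{ij}$. The kernel averages at $Y_{ij}$ differ from $g_h(Y_{ij})$ and $\nabla g_h(Y_{ij})$ by mean square $O(1/(Nm))$. The denominator in (3) is at least $\sqrt h$, so (7) follows.

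The map $x\mapsto\min(x^2,\tau)$ is bounded and Lipschitz. Hence (7) gives

$$
\mathcal R_\tau(\widehat\beta,\beta)\le d^{-1}\mathbb E|Z+s(\Theta+Z)|^2+o(1),
$$

where $\Theta\sim P_\beta$ and $Z\sim N(0,\mathbf I_d)$ are independent. Since $\mathbb E(Z\mid\Theta+Z=x)=-\nabla g(x)/g(x)$,

$$
\mathbb E|Z+s(\Theta+Z)|^2=d-J(P_\beta)+\int\Big|s-\frac{\nabla g}g\Big|^2g . \tag{8}
$$

The derivatives of $g$ are bounded independently of $P_\beta$. Thus $g_h-g$ and its gradient are uniformly $O(h^2)$, and $|s-\nabla g/(g+\sqrt h)|\le Ch$. Jensen's inequality gives $\int|\nabla g/g|^4g\le\mathbb E|Z|^4$. By Cauchy–Schwarz,

$$
\int\Big|\frac{\nabla g}{g+\sqrt h}-\frac{\nabla g}g\Big|^2g\le C\Big\{\int\min(g,\sqrt h)\Big\}^{1/2}\le C\Big\{K\int\min(\phi,\sqrt h)\Big\}^{1/2}.
$$

The last expression tends to zero with $h$, which proves (a).

*Part (b).* The upper bound follows from (a). For the lower bound, draw the $\theta_{ij}$ independently from a fixed $P$ with at most $K$ support points. Projecting each estimated block onto the convex hull of the support cannot increase the loss. After this projection, truncation is inactive for all large $\tau$.

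To bound the Bayes risk for one block, reveal all other blocks, the factors and the nuisance parameters. What remains is an observation with law $N(\theta_{ij},\mathbf S^{-1})$, where

$$
\mathbf S=T^{-1}\sum_t\mathbf\Sigma^{-1/2}\mathbf u_{itj}\mathbf u_{itj}^{\mathrm T}\mathbf\Sigma^{-1/2}\to\mathbf I_d
$$

in probability. Its Bayes risk is bounded and continuous in $\mathbf S$. By (8), applied to $P$ and a general $s$, it equals $d-J(P)$ at $\mathbf S=\mathbf I_d$. Average over the blocks and optimize over $P$. ■

## Appendix B. Proof of Section 3

### B.1 Proof of the Upper Bound in Theorem 2

Let $u\ge0$ be the first Dirichlet eigenfunction of $\mathbb B_1$, extended by zero and normalized so that $\int u^2=1$. Then $\int|\nabla u|^2=j_d^2$. Inside the ball, $u$ is smooth up to the boundary and $u(x)\asymp1-|x|$.

**Lemma 2** *Fix a lattice $\Lambda$ whose dual has no nonzero vector shorter than one. Let $a,L\to\infty$ with $L\eta\to0$, where $\eta=a^2e^{-2\pi^2a^2}$. Let $P$ give mass proportional to $w(v)=u(v/L)^2$ to each $v\in\Lambda/a$. Then $J(P)\le(4j_d^2+o(1))/L^2$.*

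**Proof.** Let $\gamma$ be the covolume of $\Lambda/a$, and put $W(x)=\gamma\sum_vw(v)\phi(v-x)$. Then $g_P=W/\int W$ and $\int W\sim L^d$. Poisson summation and its first two derivatives give, uniformly in $x$,

$$
\gamma\sum_v\phi(v-x)=1+O(\eta),\qquad\gamma\sum_v(v-x)\phi(v-x)=O(\eta),
$$

$$
\gamma\sum_v(v-x)(v-x)^{\mathrm T}\phi(v-x)=\mathbf I+O(\eta).
$$

The corresponding absolute moments of order at most three are bounded. The gradient of $w$ is $CL^{-2}$-Lipschitz on $\mathbb R^d$. Expanding $w(v)$ about $x$ therefore gives

$$
|W-w|+|\nabla W-\nabla w|\le C(\eta w+\eta|\nabla w|+L^{-2}). \tag{9}
$$

Put $D=L^{1/4}$. On $\mathbb B_{L-D}$ we have $w\ge cD^2/L^2$ and $|\nabla w|\le Cw/D$. Hence $W=(1+o(1))w$ uniformly there. Also,

$$
\int\frac{|\nabla w|^2}w=4j_d^2L^{d-2},\qquad\eta^2\int w=o(L^{d-2}),\qquad\int_{\mathbb B_{L-D}}\frac{L^{-4}}w\le\frac{CL^{d-2}}{D^2}.
$$

By (9) and the triangle inequality in $L^2(dx/w)$,

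$$
\int_{\mathbb B_{L-D}}\frac{|\nabla W|^2}W\le(4j_d^2+o(1))L^{d-2}.
$$

Outside $\mathbb B_{L-D}$, use the Cauchy–Schwarz bound $|\nabla W|^2/W\le\gamma\sum_vw(v)|v-x|^2\phi(v-x)$. Atoms within $2D$ of the boundary of $\mathbb B_L$ contribute $O(L^{d-1}D\cdot D^2/L^2)=O(L^{d-9/4})$ to the integral. The others contribute $O(L^de^{-D^2/4})$. Dividing by $\int W$ proves the lemma. ■

Choose $\Lambda$ so that its dual is a densest packing lattice with minimal distance one. Then $\Lambda$ has $\rho=2^{-d}\omega_d/\Delta_d^{\rm lat}$ points per unit volume. Fix $\epsilon\in(0,1)$, take $a=(1+\epsilon)b$, and define $L$ by $\rho a^d\omega_dL^d=(1-\epsilon)K$.

For large $K$, the distribution in Lemma 2 has at most $K$ atoms. By (4), $L\eta\to0$. Letting $K\to\infty$ and then $\epsilon\to0$, we obtain

$$
J_{K,d}\le(1+o(1))\,4j_d^2(\omega_d\rho)^{2/d}b^2K^{-2/d}=(C_d(\Delta_d^{\rm lat})+o(1))K^{-2/d}\log K .\qquad■
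$$

### B.2 Three Auxiliary Lemmas

Let $\mathcal S_0$ be the set of Schwartz functions whose Fourier transforms have compact support in $\mathbb B_1$. Call a positive Radon measure $\nu$ *flat* if every $\psi\in\mathcal S_0$ is $\nu$-integrable and $\int\psi\,d\nu=\int\psi\,dx$.

The space $\mathcal S_0$ is translation invariant. It contains a function $\psi_0\ge0$ with $\psi_0\ge1$ on $\mathbb B_1$, namely a multiple of the squared Fourier transform of a narrow even bump. Consequently every flat measure satisfies

$$
\sup_x\nu(x+\mathbb B_1)\le C, \tag{10}
$$

with $C$ depending only on $d$.

For $\chi\in C_c^\infty(\mathbb B_1)$ and $\chi_R=\chi(\cdot/R)$, we also have, uniformly over flat measures,

$$
\int\chi_R\,d\nu=R^d\int\chi+O(R^{d-1}). \tag{11}
$$

Indeed, take $\psi\in\mathcal S_0$ with integral one. Flatness gives $\int\chi_R*\psi\,d\nu=\int\chi_R$. By (10), $\int|\chi_R(x-y)-\chi_R(x)|\,\nu(dx)\le C|y|R^{d-1}$. Integrating this against $|\psi(y)|$ proves (11).

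**Lemma 3** *Let $P_K$ have at most $K$ atoms and satisfy $J(P_K)=O(K^{-2/d}\log K)$. Then the measures (5) are tight. Every limit in distribution is almost surely flat, and its law is translation invariant.*

**Proof.** Write $g=g_{P_K}$ and $J=J(P_K)$. The density of $X$ cancels the denominator in (5), so

$$
\mathbb E\int\psi\,d\nu_K=\int\psi\,dx\qquad\text{for every measurable }\psi\ge0. \tag{12}
$$

This proves tightness.

Now let $\psi\in\mathcal S_0$, with $\hat\psi$ supported in $\mathbb B_s$ for some $s<1$. Define $\kappa$ by $\hat\kappa(\xi)=\hat\psi(-\xi/b)e^{2\pi^2|\xi|^2}$. Then $\int\kappa=\int\psi$ and $\int\psi\,d\nu_K=(g*\kappa)(X)/g(X)$. Cauchy–Schwarz and Plancherel's theorem give

$$
\int|y||\kappa(y)|\,dy\le C\|\hat\kappa\|_{H^{d+1}}\le Cb^Ce^{2\pi^2s^2b^2}=Cb^CK^{s^2/d}.
$$

Also, $\|g(\cdot-y)-g\|_1\le|y|\,\|\nabla g\|_1\le|y|\sqrt J$. Therefore

$$
\mathbb E\Big|\int\psi\,d\nu_K-\int\psi\,dx\Big|=\Big\|g*\kappa-g\int\kappa\Big\|_1\le C\sqrt J\,b^CK^{s^2/d}\to0 .
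$$

Let $\nu$ be a limit in distribution. Equation (12) controls the tails of $\psi$ uniformly in $K$, so $\int\psi\,d\nu=\int\psi\,dx$ almost surely. By (12) and Fatou's lemma, $\int(1+|x|)^{-d-1}\nu(dx)<\infty$ almost surely. Thus $\nu$ is continuous on Schwartz space. A countable dense subset of $\mathcal S_0$ now shows that $\nu$ is almost surely flat.

Finally, replacing $X$ by $X+y/b$ translates $\nu_K$ by $-y$ and multiplies it by $g(X)/g(X+y/b)$. Since $\|g(\cdot+y/b)-g\|_1\to0$, this multiplier tends to one in probability. For the same reason, the laws of $X$ and $X+y/b$ merge in total variation. Translation invariance follows. ■

Let $n_R(\nu)$ be the number of support points of $\nu$ in $\mathbb B_R$, possibly infinite. If $\nu$ has finitely many support points $x_k$ in a set $A$, with masses $v_k$, define the defect

$$
\mathcal D_H(\nu;A)=H(0)\sum_{x_k\in A}\Big(v_k-\frac1{H(0)}\Big)^2+\sum_{\substack{x_k,x_l\in A\\k\ne l}}v_kv_lH(x_k-x_l).
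$$

All its terms are nonnegative when $H\ge0$.

**Lemma 4** *Let $H$ be admissible and $\epsilon>0$. For all sufficiently large $R$, every flat $\nu$ with $n_R(\nu)<\infty$ satisfies*

$$
0\le\mathcal D_H(\nu;\mathbb B_{R/2})\le\frac{n_R(\nu)}{H(0)}-(1-\epsilon)|\mathbb B_R| .
$$

**Proof.** Choose $\chi\in C_c^\infty(\mathbb B_1)$ with $0\le\chi\le1$, $\chi=1$ on $\mathbb B_{1/2}$, and $\int_{\mathbb B_1}(1-\chi)^2\le\epsilon\omega_d/2$. Put $\mu_k=\chi_R(x_k)v_k$ for $x_k\in\mathbb B_R$, and let $\mu=\sum_k\mu_k\delta_{x_k}$.

Let $s$ be as in Definition 1. Choose an even cutoff $\varrho\in C_c^\infty(\mathbb B_1)$ with $0\le\varrho\le1$ and $\varrho=1$ on $\mathbb B_s$. Define $H_1\in\mathcal S_0$ by $\hat H_1=\varrho\hat H$. Then $\int H_1=1$ and $\hat H\le\hat H_1$ everywhere. Hence

$$
Q:=\sum_{k,l}\mu_k\mu_lH(x_k-x_l)=\int\hat H|\hat\mu|^2\le\int\hat H_1|\hat\mu|^2=\iint H_1(x-y)\,\mu(dy)\,\mu(dx).
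$$

Flatness gives $\int H_1(x-y)\,\nu(dy)=1$. Together with (10) and $|\chi_R(y)-\chi_R(x)|\le C|x-y|/R$, this yields

$$
\int H_1(x-y)\,\mu(dy)=\chi_R(x)+O(1/R),
$$

uniformly in $x$. Applying (11) to $\chi^2$ and $\chi$, we get

$$
Q\le R^d\int\chi^2+O(R^{d-1}),\qquad\sum_k\mu_k=R^d\int\chi+O(R^{d-1}).
$$

Consequently,

$$
\begin{aligned}
H(0)\sum_k\Big(\mu_k-\frac1{H(0)}\Big)^2+\sum_{k\ne l}\mu_k\mu_lH(x_k-x_l)&=Q-2\sum_k\mu_k+\frac{n_R(\nu)}{H(0)}\\
&\le\frac{n_R(\nu)}{H(0)}-|\mathbb B_R|+R^d\int_{\mathbb B_1}(1-\chi)^2+O(R^{d-1}).
\end{aligned}
$$

The left side is at least $\mathcal D_H(\nu;\mathbb B_{R/2})$. ■

**Lemma 5** *Let $P_K$ be any distributions, and let $E_K$ be sets of finite measure with $\int_{E_K}g_{P_K}\to1$. Then*

$$
J(P_K)\ge(1-o(1))\,4j_d^2(\omega_d/|E_K|)^{2/d}.
$$

**Proof.** Write $g=g_{P_K}$ and $\delta=1-\int_{E_K}g>0$. Put $t=\sqrt\delta/|E_K|$ and $v=(\sqrt g-\sqrt t)_+$. Markov's inequality gives $|\{v>0\}|\le|E_K|+\delta/t=(1+\sqrt\delta)|E_K|$. The triangle inequality on $E_K$ gives $\|v\|_2\ge\sqrt{1-\delta}-\delta^{1/4}$. By the Faber–Krahn inequality,

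$$
J(P_K)=4\int|\nabla\sqrt g|^2\ge4\int|\nabla v|^2\ge4j_d^2\Big(\frac{\omega_d}{|\{v>0\}|}\Big)^{2/d}\|v\|_2^2 .\qquad■
$$

### B.3 Proof of the Lower Bound in Theorem 2

Let $P_K$ be asymptotically least favorable. By Section B.1, Lemma 3 applies.

Fix $\epsilon\in(0,1/4)$ and an admissible $H$ with $H(0)\ge(1-\epsilon)\rho_d$. By Lemma 4, for every sufficiently large fixed $R$, all flat measures satisfy

$$
n_R(\nu)>(1-2\epsilon)\rho_d|\mathbb B_R|. \tag{13}
$$

The function $n_R$ is lower semicontinuous in the vague topology, because disjoint open balls of positive mass keep positive mass under small perturbations. Thus (13) defines an open set. Lemma 3 and the portmanteau theorem, applied along subsequences, show that $\nu_K$ satisfies (13) with probability tending to one.

Define

$$
\ell(x)=\frac{\#\{k:|a_k-x|<R/b\}}{\rho_d|\mathbb B_R|},\qquad E_K=\{\ell>1-2\epsilon\},\qquad V_K=\frac K{\rho_db^d}.
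$$

We have just shown that $\int_{E_K}g_{P_K}\to1$. There are at most $K$ atoms, so

$$
\int\ell(x)\,dx\le V_K. \tag{14}
$$

Hence $|E_K|\le V_K/(1-2\epsilon)$. Apply Lemma 5, and then let $\epsilon\to0$. This gives

$$
J_{K,d}\ge(1-o(1))\,4j_d^2(\omega_d/V_K)^{2/d}=(C_d(\Delta_d^{\rm LP})-o(1))K^{-2/d}\log K . \tag{15}
$$

It remains to compare the constants. Take $H=\hat\chi^2/\int\chi^2$, where $\chi\in C_c^\infty(\mathbb B_{1/2})$ is even and approaches the indicator of $\mathbb B_{1/2}$ in $L^2$. These functions are admissible, and they show that $\rho_d\ge2^{-d}\omega_d$. Thus $\Delta_d^{\rm LP}\le1$. The Minkowski–Hlawka theorem gives $\Delta_d^{\rm lat}\ge2^{-d}$, so the ratio of the two bounds is at most four.

For $d=1,8,24$, both packing constants equal $\omega_d(r_d/2)^d$. Substituting $j_1=\pi/2$, $\omega_1=2$, $\omega_8=\pi^4/24$ and $\omega_{24}=\pi^{12}/12!$ gives the stated limits. ■

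### B.4 Proof of Theorem 3

Write $r=r_d$ and $\rho=\rho_d=r^{-d}$. We use the following published result (Viazovska, 2017, Theorem 3; Cohn et al., 2017, Section 4). For $d=8,24$ there is a radial Schwartz function $\Phi$ such that

- $\Phi(0)=\hat\Phi(0)=1$, $\Phi(x)\le0$ for $|x|\ge r$, and $\hat\Phi\ge0$;
- $\hat\Phi(x)=0$ only if $|x|^2$ is an even integer at least $r^2$.

Put $H_*(x)=r^{-d}\hat\Phi(x/r)$ for $d=8,24$, and $H_*(x)=(\sin\pi x/\pi x)^2$ for $d=1$. In each case $H_*(0)=\rho$, and $H_*$ is a pointwise limit of admissible functions. For $d=8,24$, use $s^dH_*(sx)$ with $s\uparrow1$. For $d=1$, use the functions at the end of Section B.3.

Tightness follows from Lemma 3. Let $\nu$ be a limit in distribution.

*Step 1: The limit has no excess support points.* Keep the notation of Section B.3. In these dimensions, $J(P_K)\sim4j_d^2(\omega_d/V_K)^{2/d}$. Lemma 5 therefore gives $|E_K|\ge(1-o(1))V_K$. Combining this with (14),

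$$
\int_{E_K}(\ell-1+2\epsilon)\le(2\epsilon+o(1))V_K .
$$

So the set $E'_K=\{\ell>1+\sqrt\epsilon\}$ has measure at most $(2\sqrt\epsilon+o(1))V_K$.

The Gagliardo–Nirenberg inequality, applied to $\sqrt{g_{P_K}}$, gives $\int g_{P_K}^{1+2/d}\le CJ(P_K)$. By Hölder's inequality,

$$
\int_{E'_K}g_{P_K}\le C\{J(P_K)^{d/2}|E'_K|\}^{2/(d+2)}\le C\epsilon^{1/(d+2)}+o(1).
$$

Lower semicontinuity of $n_R$ now gives $\mathbb P\{n_R(\nu)>(1+\sqrt\epsilon)\rho|\mathbb B_R|\}\le C\epsilon^{1/(d+2)}$ for all sufficiently large $R$. Hence, for every $\eta>0$,

$$
\mathbb P\{n_R(\nu)>(1+\eta)\rho|\mathbb B_R|\}\to0\qquad\text{as }R\to\infty. \tag{16}
$$

In particular, the support of $\nu$ is almost surely locally finite.

*Step 2: The defect vanishes.* Fix $L$ and an admissible $H$. Each term of the defect appears in $y+\mathbb B_L$ only for a set of $y$ of measure at most $|\mathbb B_L|$. Therefore

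$$
\int_{\mathbb B_{R/2-L}}\mathcal D_H(\nu;y+\mathbb B_L)\,dy\le|\mathbb B_L|\,\mathcal D_H(\nu;\mathbb B_{R/2}).
$$

Translation invariance and Lemma 4 then give, for any $\epsilon,\eta>0$ and all large $R$,

$$
\mathbb E\min\{1,\mathcal D_H(\nu;\mathbb B_L)\}\le\mathbb P\{n_R(\nu)>(1+\eta)\rho|\mathbb B_R|\}+\frac{|\mathbb B_L||\mathbb B_R|}{|\mathbb B_{R/2-L}|}\Big\{\frac{(1+\eta)\rho}{H(0)}-1+\epsilon\Big\}.
$$

Let $R\to\infty$ using (16), and then let $\epsilon,\eta\to0$. The bound becomes $2^d|\mathbb B_L|\{\rho/H(0)-1\}$.

Now let $H\to H_*$ pointwise. Bounded convergence shows that $\mathcal D_{H_*}(\nu;\mathbb B_L)=0$ almost surely, for every $L$. Thus every atom of $\nu$ has mass $1/\rho=r^d$, and the difference of any two distinct atoms is a zero of $H_*$.

*Step 3: The support is a lattice.* This step follows the uniqueness argument of Cohn and Elkies (2003, Section 8). Choose an atom $x_0$, and put $S=(\operatorname{supp}\nu-x_0)/r$. By (11), $\nu(\mathbb B_R)\sim|\mathbb B_R|$, so $S$ has density one.

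If $d=1$, then $S\subset\Gamma:=\mathbb Z$.

If $d=8$ or $24$, all squared distances in $S$ are even integers, and $0\in S$. All inner products in $S$ are therefore integers, and the group $\Gamma$ generated by $S$ is an even integral lattice. It has full rank because $S$ has positive density. Its squared covolume is a positive integer, while its density is at least one. Hence $\Gamma$ is unimodular, and $\Gamma\setminus S$ has density zero.

It follows that every vector of $\Gamma$ is a difference of two points of $S$. So $\Gamma$ has no nonzero vector shorter than $r$. The lattice $E_8$ is the unique even unimodular lattice of rank 8, and the Leech lattice is the unique one of rank 24 without vectors of squared length 2 (Conway and Sloane, 1999). Thus $\Gamma=\mathbf O\Lambda_d$ for an orthogonal $\mathbf O$.

In all three cases, the dual of $r\Gamma$ is $\Gamma/r$, whose minimal distance is one. By Poisson summation, $\nu'=r^d\sum_{v\in\Gamma}\delta_{x_0+rv}$ is flat. The positive measure $\nu'-\nu$ then integrates every translate of $\psi_0$ to zero. Hence $\nu=\nu'$. ■

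## References

O. Akgun and R. Okui. Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550, 2025.

L. Barletta and A. Dytso. Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726, 2026.

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309, 1981.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903, 1971.

L. D. Brown and E. Greenshtein. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Annals of Statistics*, 37:1685–1704, 2009.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157:689–714, 2003.

H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska. The sphere packing problem in dimension 24. *Annals of Mathematics*, 185:1017–1033, 2017.

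J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society B*, 54:41–81, 1992.

A. Dzemski and R. Okui. Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters*, 203:109844, 2021.

Y. Ke, J. Li, and W. Zhang. Structure identification in panel data analysis. *Annals of Statistics*, 44:1193–1233, 2016.

Z. T. Ke, J. Fan, and Y. Wu. Homogeneity pursuit. *Journal of the American Statistical Association*, 110:175–194, 2015.

R. Latała. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133:1273–1282, 2005.

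B. Ya. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25:552–568, 1980.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium*, pages 131–149, 1951.

L. Su and G. Ju. Identifying latent grouped patterns in panel data models with interactive fixed effects. *Journal of Econometrics*, 206:554–573, 2018.

L. Su, Z. Shi, and P. C. B. Phillips. Identifying latent structures in panel data. *Econometrica*, 84:2215–2264, 2016.

S. Torquato, G. Zhang, and F. H. Stillinger. Ensemble theory for stealthy hyperuniform disordered ground states. *Physical Review X*, 5:021020, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

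M. Viazovska. The sphere packing problem in dimension 8. *Annals of Mathematics*, 185:991–1015, 2017.

D. Xiao, Y. Ke, and R. Li. Homogeneity structure learning in large-scale panel data with heavy-tailed errors. *Journal of Machine Learning Research*, 22:1–42, 2021.

C.-H. Zhang. Empirical Bayes and compound estimation of normal means. *Statistica Sinica*, 7:181–193, 1997.
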